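# Large Sample Theory for Biased Sampling with an Unknown Smooth Selection Function: How Many Samples Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the biased sampling models of Vardi (1985) and Gilbert (2000), the underlying distribution $G$ is recovered with the help of at least one known weight function. We study the case in which no weight is known. Each of $s$ samples is selected through the same unknown positive function $w$, the $i$th with weight $w(\varphi_i(y))$ for a known setting $\varphi_i$. We assume that $G$ has a positive $C^k$ density on a ball in $\mathbb R^k$ and that $\log w$ has Sobolev smoothness greater than $3k/2$.

We show that the distribution function of $G$ is estimable at rate $\sqrt n$, locally uniformly in a Cramér–von Mises norm, if and only if a quantity that we call the resistance of the design is finite. In that case a penalized partial likelihood estimator is asymptotically Gaussian and efficient. The same criterion holds for every model whose log weights have this smoothness and are linear in a Hilbert space parameter.

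We then find the smallest number of samples that permits $\sqrt n$ estimation. With invertible affine settings it is three, in every dimension. With translations and known allocation it is $k+3$. Although $k+2$ translations can identify $G$, no such design gives the rate $\sqrt n$. Almost every design of $k+3$ translations that meets an explicit smallness condition does.

*Key words and phrases.* Biased sampling, Diophantine approximation, information bound, penalized partial likelihood, selection bias, Vardi's estimator.

## 1. Introduction: biased sampling when no weight is known

In an $s$-sample biased sampling model, the $i$th sample has law proportional to $w_i\,dG$. Vardi (1985) and Gill, Vardi and Wellner (1988) treated known $w_i$. Gilbert, Lele and Vardi (1999) and Gilbert (2000) let the weights depend on a Euclidean parameter, while one sample remains unbiased or a normalizing constant is known. Gilbert (2000) ends with two problems. Problem 8.1 asks for a theory in which all of the weights are unknown. Problem 8.2 asks for one in which they are nonparametric, and suggests penalizing the partial likelihood.

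We take up the two difficulties together. The question is whether $G$ can still be estimated at the parametric rate when every sample is distorted and the shape of the distortion is unknown, and how many samples this takes.

Let $D$ be the open unit ball of $\mathbb R^k$. We observe i.i.d. pairs $(I_j,Y_j)$, $j=1,\dots,n$, with

$$P(I=i,\ Y\in dy)\ \propto\ \pi_i\exp\{\theta_i(y)\}\,G(dy),\qquad i=0,\dots,s-1,\quad y\in D.\tag{1.1}$$

The $\pi_i$ are known positive constants. The following conditions are in force throughout.

**(A1)** The unknown $\theta$ ranges over a separable Hilbert space $\Theta$. Each map $\theta\mapsto\theta_i$ is bounded and linear from $\Theta$ into the Sobolev space $H^\gamma(D)$, where $\gamma>3k/2$.

**(A2)** The unknown $G$ has a density $g\in C^k(\bar D)$ that is positive on $\bar D$.

Model (1.1) keeps its form under conditioning on $Y\in D$. For a population with larger support, the results therefore apply to $G(\cdot\mid D)$.

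Our main interest is the *common bias model*

$$\theta_i(y)=u(\varphi_i(y))+\alpha_i,\qquad \theta=(u,\alpha)\in H^\gamma(\mathbb R^k)\times\mathcal A.\tag{1.2}$$

Here $w=e^u$ is the unknown selection function. The settings $\varphi_i$ are known $C^\infty$ diffeomorphisms of a neighborhood of $\bar D$ onto open subsets of $\mathbb R^k$, and $\varphi_0$ is the identity. We put $\alpha_0=0$, and $\mathcal A$ is a linear subspace of $\mathbb R^{s-1}$.

If $\mathcal A=\mathbb R^{s-1}$, the sampling fractions are unrestricted, as in Gilbert (2000). If $\mathcal A=\{0\}$, the relative efforts $\pi_i$ spent on the samples are known. We call this *known allocation*.

**EXAMPLE 1.1** (A vaccine trial without a placebo arm). Let $Y$ be the antigenic coordinates of an infecting strain, and let $G$ be the distribution of the strains to which participants are exposed. Arm $i$ receives a vaccine matched to the strain $-c_i$. Suppose that the risk of infection is an unknown function of the displacement $y+c_i$. The breakthrough infections then follow (1.2) with $\varphi_i(y)=y+c_i$, and the $\pi_i$ are the randomization fractions.

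**EXAMPLE 1.2** (Size-selective gear). Let $Y$ be the log length of a fish. If retention by a gillnet depends on the ratio of length to mesh size, catches from $s$ meshes follow (1.2) with $k=1$ and translations $\varphi_i$; see Millar and Holst (1997).

**EXAMPLE 1.3** (An uncalibrated detector). Photons from a scene $G$ fall on a detector with unknown sensitivity $w$. The scene is displaced, rotated or rescaled between exposures, so the $\varphi_i$ are affine. Kuhn, Lin and Loranz (1991) calibrate detectors from displaced images.

Under (A1) and (A2), Theorems 3.2 and 4.1 give a necessary and sufficient condition for locally uniform $\sqrt n$ estimation of $G$ in model (1.1). They also give an estimator that is efficient whenever the condition holds. Section 5 evaluates the condition in model (1.2), with the following outcome. Each entry is the least $s$ for which some design has the stated property.

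| Settings | $G$ identifiable | $G$ estimable at rate $\sqrt n$ |
|---|---|---|
| Invertible affine maps, any $\mathcal A$ | $2$ | $3$ |
| Translations, known allocation | $k+2$ | $k+3$ |

Earlier work on nonparametric weights uses other information or has another target. Sun and Woodroofe (1997) take $G$ to be parametric, and Lloyd and Jones (2000) use recaptures. Miratrix, Wager and Zubizarreta (2018) obtain bounds rather than point estimates. Zhang and Chen (2022) and Lang, Liu and Qin (2026) estimate nonparametric density ratios among the distributions that are sampled. Graham, Carone and Rotnitzky (2024) characterize influence functions when each source shares certain conditional or marginal laws with the target. In (1.2), no sample need share any such law with $G$.

Several of our ingredients have precedents. Millar (1995) showed that comparative catches leave the selection curve ambiguous. Identification by following the orbits of finitely many maps appears in D'Haultfœuille and Février (2015) and Torgovitsky (2015). Small denominators govern boxcar deconvolution [Johnstone and Raimondo (2004)], where additional channels are known to help [De Canditiis and Pensky (2006)]. Efficiency of penalized estimators is studied by Shen (1997) and Mammen and van de Geer (1997). To our knowledge, the $\sqrt n$ sample counts above and efficient estimation in model (1.2) are new.

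**1.1. Identifiability.** Write

$$W_\theta(y)=\sum_i\pi_ie^{\theta_i(y)},\qquad p_i(y,\theta)=\frac{\pi_ie^{\theta_i(y)}}{W_\theta(y)},\qquad \Delta\theta=(\theta_i-\theta_0)_{i=1}^{s-1}.$$

The marginal law $F$ of $Y$ satisfies $dF\propto W_\theta\,dG$, and $P(I=i\mid Y=y)=p_i(y,\theta)$. Knowing the law of the data is thus equivalent to knowing $F$ and $\Delta\theta$. If $\Delta\vartheta=0$, then $\theta+\vartheta$ and the normalized measure $e^{-\vartheta_0}G$ give the same law as $\theta$ and $G$. Consequently,

$$G\text{ is identifiable}\iff \Delta\vartheta=0\text{ implies that }\vartheta_0\text{ is constant on }D.\tag{1.3}$$

**1.2. Penalized partial likelihood estimation.** We use a penalized form of the two-step procedure of Gilbert, Lele and Vardi (1999).

1. Let $\hat\theta_n$ maximize $\sum_j\log p_{I_j}(Y_j,\theta)-\frac12\|\theta\|^2$ over $\Theta$.
2. Let $\mathbb G_n$ be the probability measure that puts mass proportional to $1/W_{\hat\theta_n}(Y_j)$ at $Y_j$.

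The criterion in step 1 is continuous and strongly concave, so its maximizer always exists and is unique. The maximizer lies in the span of the representers of the functionals $\theta\mapsto\theta_i(Y_j)-\theta_0(Y_j)$, so the computation is finite dimensional. The penalty does not depend on $n$, and any equivalent Hilbert norm may be used.

Section 2 defines the resistance of a design. Section 3 contains the information bounds and Section 4 the limit theory. The sample counts are in Section 5. Proofs are collected in Section 6, and Section 7 lists some remaining questions.

## 2. Preliminaries: the resistance of a design

With known weights, identifiability is decided by the connectedness of a graph on the $s$ samples. The corresponding graph for (1.2) has a continuum of vertices, and joins $y$ to each $\varphi_i(y)$. The data measure the increments of $u$ along its edges. Such a graph may be connected so weakly that the noise accumulated along paths prevents $\sqrt n$ estimation. We quantify this as in the theory of electrical networks.

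Define the *energy* of $\vartheta\in\Theta$ by

$$\mathcal E(\vartheta)=\int_D|\Delta\vartheta(y)|^2\,dy.$$

For $f\in L_2(D)$, with Lebesgue average $\bar f$, define

$$R(f)=\sup\Big\{\Big(\int_D(f-\bar f)\,\vartheta_0\,dy\Big)^2:\ \vartheta\in\Theta,\ \mathcal E(\vartheta)\le1\Big\}\in[0,\infty].$$

Let $1_t$ be the indicator of the orthant $\{y\le t\}$. Let $\mu$ be the $k$-fold product of the measure on $[-1,1]$ formed by adding a unit mass at $1$ to Lebesgue measure. The *resistance* of the design is

$$\mathcal R=\int R(1_t)\,d\mu(t).\tag{2.1}$$

It depends on neither $\theta$ nor $G$.

**2.1. Notation.** We identify a signed measure $\nu$ on $D$ with its distribution function and put

$$\|\nu\|_\mu^2=\int\nu(1_t)^2\,d\mu(t).$$

This is the sum of the squared $L_2$ norms of the distribution function and of all its marginals.

The map $b\mapsto\int1_t(\cdot)\,b(t)\,d\mu(t)$ carries $L_2(\mu)$ isomorphically onto the space $\mathcal M=H^1[-1,1]^{\otimes k}$. We give $\mathcal M$ the transported norm and fix an orthonormal basis $h_1,h_2,\dots$. As in discrepancy theory [Hickernell (1998)],

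$$\|\nu\|_\mu^2=\sum_j\nu(h_j)^2=\sup_{\|h\|_{\mathcal M}\le1}\nu(h)^2,\qquad \sum_jh_j(y)^2\le3^k.\tag{2.2}$$

The space $\mathcal M$ contains $H^k([-1,1]^k)$ continuously. By Leibniz's rule, multiplication by a $C^k$ function is bounded on $\mathcal M$.

At the true parameter, write $p_i=p_i(\cdot,\theta)$, $r=dG/dF$ and $Th=(h-Gh)g$. The functions $p_i$ and $r$ are bounded above and away from zero. Constants implied by $\lesssim$ and $\asymp$ may depend on the design and the true parameter, but not on $n$.

## 3. Information bounds

The score for $\theta$ in the direction $\vartheta$, with $F$ held fixed, is

$$S\vartheta(i,y)=\vartheta_i(y)-\sum_lp_l(y)\vartheta_l(y).$$

For bounded measurable $h$, put

$$L_h\vartheta=G\Big[(h-Gh)\sum_ip_i\vartheta_i\Big],\qquad \|L_h\|=\sup\{|L_h\vartheta|:P(S\vartheta)^2\le1\},$$

and

$$\sigma^2(h)=G\big[(h-Gh)^2r\big]+\|L_h\|^2.\tag{3.1}$$

When $\|L_h\|<\infty$, let $a_h$ be the element of the $L_2(P)$-closure of $S\Theta$ such that $L_h\vartheta=P(a_h\,S\vartheta)$ for all $\vartheta$.

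**THEOREM 3.1** (Information bound for $G$). *Assume (A1) and (A2), and let $h$ be bounded and measurable. Then $G(h)$ is pathwise differentiable if and only if $R(Th)<\infty$. In that case its efficient influence function is*

$$\psi_h(i,y)=(h(y)-Gh)\,r(y)-a_h(i,y),$$

*with variance $\sigma^2(h)$. Moreover, $\sum_j\sigma^2(h_j)<\infty$ if and only if $\mathcal R<\infty$.*

The first term of (3.1) is the bound when $\theta$ is known, and the second is the price of not knowing it. The next result applies to all estimators, regular or not.

**THEOREM 3.2** (Infinite resistance rules out the rate $\sqrt n$). *Assume (A1), (A2) and $\mathcal R=\infty$. Let $\mathcal N$ be any neighborhood of $(\theta,g)$ in the model, for the norm of $\Theta\times C^k(\bar D)$. Then, for every sequence of estimators $\tilde G_n$ and every $M<\infty$,*

$$\sup_{(\theta',g')\in\mathcal N}P_{\theta',g'}\big(\sqrt n\,\|\tilde G_n-G'\|_\mu>M\big)\to1.$$

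## 4. Asymptotic behavior of $(\hat\theta_n,\mathbb G_n)$

**THEOREM 4.1** (Finite resistance gives efficiency). *Assume (A1), (A2) and $\mathcal R<\infty$.*

A. *There are random constants $z_n$ such that $\max_i\sup_D|\hat\theta_{n,i}-\theta_i-z_n|\to0$ in probability.*

B. *For every bounded measurable $h$ with $R(Th)<\infty$,*

$$\sqrt n\,(\mathbb G_n-G)(h)=\frac1{\sqrt n}\sum_{j=1}^n\psi_h(I_j,Y_j)+o_P(1).\tag{4.1}$$

C. *Expansion (4.1) holds uniformly over the unit ball of $\mathcal M$. The process $\sqrt n(\mathbb G_n-G)$ converges weakly in $L_2(\mu)$ to a centered Gaussian element, and $\mathbb G_n$ is asymptotically efficient in the sense of the convolution theorem.*

D. *Suppose also that, for some $\zeta>0$,*

$$R\big(T(1_t-1_{t'})\big)\lesssim|t-t'|^\zeta,\qquad t,t'\in[-1,1]^k.\tag{4.2}$$

*Then the weak convergence also holds in the supremum norm.*

**REMARK 4.1.** The information operator is not assumed to be boundedly invertible, and $a_h$ is not assumed to have the form $S\vartheta$. No rate of convergence for $\hat\theta_n$ is assumed either. The proof obtains the rate it needs from $\mathcal R<\infty$, which Theorem 3.2 shows to be necessary.

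## 5. The number of samples

Throughout this section the model is (1.2). One sample does not identify $G$. Two samples can do so: take $\varphi_1(y)=y/2$. If $v$ is continuous and $v(y/2)-v(y)$ is constant, evaluation at the origin shows that the constant is zero. Iteration then gives $v\equiv v(0)$, so (1.3) holds. The parametric rate takes one more sample.

**THEOREM 5.1** (Affine settings). *Let $k\ge1$ and $\mathcal A$ be arbitrary, and assume (A1) and (A2).*

A. *If $s=2$ and $\varphi_1$ is an invertible affine map, then $\mathcal R=\infty$.*

B. *Let $A$ be an invertible matrix with operator norm $\|A\|<1$, and let $c,Ac,\dots,A^{k-1}c$ be linearly independent. There is $\varepsilon_0=\varepsilon_0(A,c)>0$ such that, for $0<\varepsilon<\varepsilon_0$, the design*

$$\varphi_0(y)=y,\qquad\varphi_1(y)=y+\varepsilon c,\qquad\varphi_2(y)=Ay$$

*has $\mathcal R<\infty$. It also satisfies (4.2), and $R(T1_C)<\infty$ for the indicator $1_C$ of every convex Borel set.*

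Designs as in part B exist in every dimension. For instance, take $c=(1,\dots,1)^T$ and let $A$ be diagonal with distinct entries in $(0,1)$.

For translations the answer depends on arithmetic. Given a basis $b_1,\dots,b_k$ of $\mathbb R^k$, put

$$\omega(b_1,\dots,b_k)=\frac{k\max_i|b_i|^3}{\big(\min_{|e|=1}\max_i|e\cdot b_i|\big)^2}.$$

This quantity is homogeneous of degree one, and equals $|b_1|$ when $k=1$.

When $c_1,\dots,c_k$ are linearly independent, let $\Lambda^*=\{\xi:\xi\cdot c_i\in\mathbb Z,\ 1\le i\le k\}$. Define

$$\lambda(\xi)=\sum_{i>k}\operatorname{dist}(\xi\cdot c_i,\mathbb Z)^2,\qquad m(\xi)^2=\int\Big|\int_D(1_t-\bar1_t)\,e^{-2\pi\mathrm i\,\xi\cdot y}\,dy\Big|^2d\mu(t).$$

**THEOREM 5.2** (Translations). *Assume (A1) and (A2), and let $\varphi_i(y)=y+c_i$ with $c_0=0$.*

A. *If $s\le k+1$, then $G$ is not identifiable. If $s\le k+2$, then $\mathcal R=\infty$. Both statements hold for every choice of the $c_i$ and of $\mathcal A$.*

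*For the remaining parts, suppose that $c_1,\dots,c_k$ are linearly independent, that $\omega(c_1,\dots,c_k)\le\frac12$, and that $|c_i|\le\frac12$ for all $i$. Suppose also that $\alpha_1=\dots=\alpha_k=0$ for all $\alpha\in\mathcal A$, as is the case under known allocation.*

B. *$G$ is identifiable if and only if the $c_i$ generate a dense subgroup of $\mathbb R^k$. Furthermore,*

$$\mathcal R<\infty\iff\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{m(\xi)^2}{\lambda(\xi)}<\infty.\tag{5.1}$$

C. *Fix $c_1,\dots,c_k$. If $s=k+2$, then $G$ is identifiable for almost every $c_{k+1}$. If $s\ge k+3$, then $\mathcal R<\infty$ for almost every $(c_{k+1},\dots,c_{s-1})$.*

D. *If $k=1$, $s=4$, and the numbers $1,c_2/c_1,c_3/c_1$ are algebraic and linearly independent over $\mathbb Q$, then $\mathcal R<\infty$.*

**REMARK 5.1.** Translations require some restriction on $\mathcal A$. If $\mathcal A=\mathbb R^{s-1}$, a linear term in $u$ can be offset by the intercepts and an exponential tilt of $G$. Exactly one tilt corresponds to $\alpha_1=\dots=\alpha_k=0$. With unrestricted sampling fractions, parts B–D therefore concern this representative of $G$ modulo tilting.

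**EXAMPLE 5.1** (Examples 1.1 and 1.2 continued). Let $k=1$ and let the allocation be known. Equally spaced shifts, such as those produced by meshes in geometric progression, never identify $G$, however many are used. Three small shifts with $c_2/c_1$ irrational identify $G$, but not at rate $\sqrt n$. The four shifts $0,\ 1/4,\ \sqrt2/4,\ \sqrt3/4$ permit efficient $\sqrt n$ estimation.

**EXAMPLE 5.2** (Example 1.3 continued). Let $k=2$, and let $A$ be a reduction in scale combined with a rotation through an angle that is not a multiple of $\pi$. Every $c\ne0$ meets the hypothesis of Theorem 5.1B. Three exposures then give a Gaussian limit in the supremum norm, provided the displacement is small enough. The exposure times need not be known.

## 6. Proofs

We use the following standard facts about Sobolev spaces on a ball; see Edmunds and Triebel (1996).

**(S1)** For $0\le\beta\le\gamma$,
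$$\|f\|_{H^\beta}\lesssim\|f\|_2^{1-\beta/\gamma}\|f\|_{H^\gamma}^{\beta/\gamma},\qquad \|f\|_\infty\lesssim\|f\|_2^{1-k/(2\gamma)}\|f\|_{H^\gamma}^{k/(2\gamma)}.$$
There is a bounded linear extension from $H^k(D)$ to $H^k(\mathbb R^k)$. Since $\gamma>3k/2$, the space $H^\gamma(D)$ embeds in $C^k(\bar D)$.

**(S2)** The singular values of the embedding $H^\gamma(D)\to L_2(D)$ are of order $l^{-\gamma/k}$. Thus $L_2(D)$ has an orthonormal basis $(\chi_l)$ that is also an orthogonal basis of $H^\gamma(D)$, with $\|\chi_l\|_{H^\gamma}\asymp l^{\gamma/k}$.

**(S3)** For $\beta>k/2$, the unit ball of $H^\beta(D)$ has supremum norm entropy $O(\epsilon^{-k/\beta})$. It is therefore a bounded Donsker class.

**LEMMA 6.1.** *If $G$ is not identifiable, then $\mathcal R=\infty$. In general, $\mathcal R<\infty$ if and only if $\sum_jR(Th_j)<\infty$. When $\mathcal R<\infty$, every bounded linear map $U$ into $\mathcal M$ from a Hilbert space with orthonormal basis $(x_j)$ satisfies*
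$$\sum_jR(Ux_j)\le\|U\|^2\mathcal R.$$

PROOF. Extend $g$ and $1/g$ to $C^k$ functions on the cube. Then $T$ and $T'h=(h-\bar h)/g$ are bounded operators on $\mathcal M$, and $TT'h=h-\bar h$ on $D$. For $\vartheta\in\Theta$, let $\nu_\vartheta$ be the measure on $D$ with density $\vartheta_0-\bar\vartheta_0$. We regard it as an element of the dual of $\mathcal M$. Since $\nu_\vartheta=T'^*T^*\nu_\vartheta$, we have $\|T^*\nu_\vartheta\|\asymp\|\nu_\vartheta\|_\mu$.

If (1.3) fails, some $\vartheta$ has zero energy and $\nu_\vartheta\ne0$. Taking multiples of $\vartheta$ gives $R(f)=\infty$ whenever $\nu_\vartheta(f)\ne0$. This happens for $f=1_t$ on a set of positive $\mu$-measure, and for some $f=Th_j$.

Now suppose that (1.3) holds, so that $\nu_\vartheta=0$ whenever $\mathcal E(\vartheta)=0$. Apply the Gram–Schmidt process for $\mathcal E$ to a dense sequence in $\Theta$, discarding vectors of zero energy. Call the result $\vartheta^1,\vartheta^2,\dots$. Both $\mathcal E(\vartheta)$ and $\nu_\vartheta(f)$ are continuous on $\Theta$, so
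$$R(f)=\sum_l\nu_{\vartheta^l}(f)^2.$$
It follows that $\mathcal R=\sum_l\|\nu_{\vartheta^l}\|_\mu^2$ and $\sum_jR(Ux_j)=\sum_l\|U^*\nu_{\vartheta^l}\|^2$. These two identities give the remaining assertions. □

**PROOF OF THEOREM 3.1.** Because the $p_i$ are bounded below,

$$\sum_ip_i(y)\,S\vartheta(i,y)^2\asymp|\Delta\vartheta(y)|^2,\qquad P(S\vartheta)^2\asymp\mathcal E(\vartheta).\tag{6.1}$$

Write

$$L_h\vartheta=\int_D(Th)\,\vartheta_0\,dy+G\Big[(h-Gh)\sum_ip_i(\vartheta_i-\vartheta_0)\Big].$$

The last term is at most a constant times $\{\operatorname{Var}_G(h)\,\mathcal E(\vartheta)\}^{1/2}$ in absolute value. Hence

$$\sigma^2(h)\asymp R(Th)+\operatorname{Var}_G(h).\tag{6.2}$$

Parametrize the model by $(F,\theta)$, so that $G(h)=F(h/W_\theta)/F(1/W_\theta)$. Let $b$ be smooth with $Fb=0$. The path $((1+\tau b)F,\ \theta+\tau\vartheta)$ stays in the model for small $\tau$, by (S1). Its score is $b(Y)+S\vartheta$, and the two summands are orthogonal. The derivative of $G(h)$ along the path is
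$$F[(h-Gh)\,r\,b]-L_h\vartheta.$$

This is a continuous function of the score exactly when $\|L_h\|<\infty$; compare van der Vaart (1991). It then equals $P[\psi_h(b+S\vartheta)]$. The function $\psi_h$ belongs to the closed tangent space $L_2^0(F)\oplus\overline{S\Theta}$, and its variance is (3.1). The last assertion follows from (6.2), (2.2) and Lemma 6.1. □

**PROOF OF THEOREM 3.2.** Suppose first that (1.3) fails for some $\vartheta$. For small $\tau$, the parameters $\theta+\tau\vartheta$ and $G_\tau\propto e^{-\tau\vartheta_0}G$ lie in $\mathcal N$. They all give the same law, and the $G_\tau$ are distinct. For any $N$ values of $\tau$, the events $\{\sqrt n\|\tilde G_n-G_\tau\|_\mu\le M\}$ are eventually disjoint. One of them then has probability at most $1/N$, and $N$ is arbitrary.

Otherwise, choose $\vartheta^1,\vartheta^2,\dots$ as in Lemma 6.1, but orthonormal for $P(S\,\cdot)^2$. By Theorem 3.1 and (2.2),
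$$\sum_{j,l}(L_{h_j}\vartheta^l)^2=\sum_j\|L_{h_j}\|^2=\infty.$$

Keep $F$ fixed and consider the submodel $\theta+\sum_{l\le N}\tau_l\vartheta^l$. It is a smooth parametric model with identity information at $\tau=0$, and it lies in $\mathcal N$ for small $\tau$. The vector $(G_\tau(h_j))_{j\le N}$ has derivative $-B$ at zero, where $B=(L_{h_j}\vartheta^l)_{j,l\le N}$.

Apply the local asymptotic minimax theorem [van der Vaart (1998), Theorem 8.11] with the loss $1\{|x|>M\}$. By (2.2), the lower limit of the supremum in Theorem 3.2 is at least $P(|BZ|>M)$, where $Z$ is standard normal. Markov's inequality gives

$$P(|BZ|\le M)\le e^{M^2/2}\det(I+B^TB)^{-1/2}\le e^{M^2/2}(1+\operatorname{tr}B^TB)^{-1/2}.$$

The right side tends to zero as $N\to\infty$. □

**PROOF OF THEOREM 4.1.** Put $K=n^{k/(2\gamma)}$, so that $K=o(n^{1/3})$. Define quadratic forms on $\Theta$ by

$$V(\vartheta,\vartheta)=nP(S\vartheta)^2+\|\vartheta\|^2,\qquad V_n(\vartheta,\vartheta)=\sum_{j,i}p_i(Y_j)\,S\vartheta(i,Y_j)^2+\|\vartheta\|^2.$$

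Write $|\cdot|_V$ for the norm given by $V$, and $|\cdot|_*$ for its dual norm. By (A1), (S1) and (6.1),

$$\sup_D|\Delta\vartheta|^2\lesssim\frac Kn\,|\vartheta|_V^2.\tag{6.3}$$

*Step 1: linearization of $\hat\theta_n$.* On the Hilbert space $(\Theta,V)$, the form $V_n-V$ is a sum of $n$ i.i.d. centered operators. Before centering, each has rank at most $s$ and norm $O(K/n)$, by (6.3). The expected squared Hilbert–Schmidt norm of the sum is therefore $O(K^2/n)$. In particular, its operator norm $\epsilon_n$ satisfies $E\epsilon_n^2\lesssim K^2/n\to0$.

We work on the event $\Omega_n=\{\epsilon_n\le1/2\}$, which depends only on the $Y_j$. Let $E'$ denote conditional expectation given the $Y_j$.

Put $Z(\vartheta)=\sum_jS\vartheta(I_j,Y_j)$. Conditionally, its summands are independent and centered, and $E'Z(\vartheta)^2\le V_n(\vartheta,\vartheta)$. Define $\delta\in\Theta$ by

$$V_n(\delta,\vartheta)=Z(\vartheta)-\langle\theta,\vartheta\rangle,\qquad\vartheta\in\Theta.$$

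By (6.3), $E'|Z|_*^2\lesssim K$. Hence $|\delta|_V^2=O_P(K)$.

Let $L$ be a bounded linear functional on $\Theta$, possibly depending on the $Y_j$, and let $b$ solve $V_n(b,\cdot)=L$. Then $|b|_V\le2|L|_*$ and

$$L\delta=Z(b)-\langle\theta,b\rangle.\tag{6.4}$$

The conditional variance of $Z(b)$ is $O(|L|_*^2)$, and each of its summands is $O(|L|_*)$ by (6.3). Rosenthal's inequality gives, for each fixed $q\ge2$,

$$E'|L\delta|^q\lesssim|L|_*^q.\tag{6.5}$$

Take for $L$ the coordinates of $\vartheta\mapsto\Delta\vartheta(Y_j)$. Then (6.3) and (6.5) give $\sum_j|\Delta\delta(Y_j)|^4=O_P(K^2/n)$.

Let $M_n(\vartheta)$ be the negative of the penalized criterion at $\theta+\vartheta$. Its gradient at zero is $-Z+\langle\theta,\cdot\rangle$, and its Hessian at zero is $V_n$. Its $j$th likelihood term is a function of $\Delta\vartheta(Y_j)$ with uniformly bounded third derivatives. Taylor's theorem, the Cauchy–Schwarz inequality and (6.1) yield, uniformly in $\vartheta$,

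$$|M_n'(\delta)\vartheta|\lesssim\sum_j|\Delta\delta(Y_j)|^2\,|\Delta\vartheta(Y_j)|=O_P(K/\sqrt n)\,|\vartheta|_V.$$

On the ball $|\vartheta-\delta|_V\le1$, inequality (6.3) gives $\sup_D|\Delta\vartheta|=O_P(K/\sqrt n)=o_P(1)$ uniformly. So, with probability tending to one, $p_i(\cdot,\theta+\vartheta)\ge p_i/2$ throughout this ball, and there $M_n''\ge V_n/2\ge V/4$. By convexity, $\hat\delta=\hat\theta_n-\theta$ satisfies

$$|\hat\delta-\delta|_V=O_P(K/\sqrt n)=o_P(1).\tag{6.6}$$

*Step 2: the error in the weights.* So far we control only differences between the log weights. We now use the resistance to control the log weights themselves.

Let $J_l\vartheta=\int_D(\vartheta_0-\bar\vartheta_0)\chi_l\,dy$, with $\chi_l$ as in (S2). The definition of $R$ and (S2) give, respectively,

$$|J_l|_*^2\lesssim R(\chi_l)/n,\qquad |J_l|_*^2\lesssim l^{-2\gamma/k}.$$

For $\chi$ in the span of $\chi_1,\dots,\chi_N$, (S1) and (S2) show that $\|\chi\|_{H^k}\lesssim N\|\chi\|_2$. The extension operator therefore maps this span, with its $L_2$ norm, into $\mathcal M$ with norm $O(N)$. Lemma 6.1 gives $\sum_{l\le N}R(\chi_l)\lesssim N^2\mathcal R$. Choosing $N\asymp n^{k/(2\gamma+k)}$, we obtain

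$$\sum_l|J_l|_*^2\lesssim\frac{N^2}n+N^{1-2\gamma/k}\lesssim n^{-(2\gamma-k)/(2\gamma+k)}=o(n^{-1/2}).\tag{6.7}$$

The last step uses $\gamma>3k/2$.

Let $z_n$ be the average of $\hat\delta_0$ over $D$, and put $d_i=\hat\delta_i-z_n$. Since $\|d_0\|_2^2=\sum_l(J_l\hat\delta)^2$, (6.5)–(6.7) imply that $\|d_0\|_2^2=o_P(n^{-1/2})$. Also $|\hat\delta|_V^2=O_P(K)$, so $\mathcal E(\hat\delta)=O_P(K/n)$. Thus, for every $i$,

$$\|d_i\|_2^2=o_P(n^{-1/2}),\qquad\|d_i\|_{H^\gamma}=O_P(K^{1/2})=o_P(n^{1/6}).\tag{6.8}$$

By (S1), $\|d_i\|_{H^{\gamma/3}}=o_P(n^{-1/6+1/18})=o_P(1)$. Since $\gamma/3>k/2$, this proves part A.

*Step 3: the linear term.* Suppose that $\|L_h\|<\infty$. Then $|L_h|_*\le\|L_h\|/\sqrt n$. Let $b$ and $b^0$ solve $V_n(b,\cdot)=L_h$ and $V(b^0,\cdot)=L_h$. On $\Omega_n$ we have $|b-b^0|_V\le2\epsilon_n|L_h|_*$.

The element $nb^0$ minimizes
$$P(S\vartheta-a_h)^2+\|\vartheta\|^2/n.$$
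Call the minimum $\eta_n(h)$. Taking $\vartheta=0$ shows that $\eta_n(h)\le\|L_h\|^2$. Moreover $\eta_n(h)\to0$, because $a_h\in\overline{S\Theta}$.

Put $A_n(h)=n^{-1/2}\sum_ja_h(I_j,Y_j)$. Then

$$E\{\sqrt n\,Z(b^0)-A_n(h)\}^2\le\eta_n(h),\qquad n\langle\theta,b^0\rangle^2\le\|\theta\|^2\eta_n(h).$$

Use (6.4), and bound the contribution of $b-b^0$ conditionally on the $Y_j$. This gives

$$E\,1_{\Omega_n}\{\sqrt n\,L_h\delta-A_n(h)\}^2\lesssim\eta_n(h)+\|L_h\|^2K^2/n,\tag{6.9}$$

with a constant independent of $h$. In addition,

$$\sqrt n\,|L_h(\hat\delta-\delta)|\le\|L_h\|\,|\hat\delta-\delta|_V.\tag{6.10}$$

Hence $\sqrt n\,L_h\hat\delta=A_n(h)+o_P(1)$.

Theorem 3.1 gives $\sum_j\|L_{h_j}\|^2<\infty$. We may therefore sum (6.9) and the square of (6.10) over the basis and apply dominated convergence. The map $h\mapsto a_h$ is bounded and linear on $\mathcal M$, so the expansion is uniform over the unit ball of $\mathcal M$.

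*Step 4: expansion of $\mathbb G_n$.* Let $\mathbb F_n$ be the empirical measure of the $Y_j$. Put $f=h-Gh$ and $q_n=1/\sum_ip_ie^{d_i}$. Then

$$(\mathbb G_n-G)(h)=\frac{\mathbb F_n(fr)+(\mathbb F_n-F)\{fr(q_n-1)\}+G\{f(q_n-1)\}}{\mathbb F_n(rq_n)}.\tag{6.11}$$

By Step 2, $q_n\to1$ uniformly in probability, so the denominator tends to one.

Let $h$ range over a bounded Donsker class. A single bounded function, the orthant indicators and the unit ball of $\mathcal M$ all qualify, the last by (2.2) and the central limit theorem in Hilbert space.

With probability tending to one, each $d_i$ lies in the unit ball of $H^{\gamma/3}(D)$, which is Donsker by (S3). Lipschitz combinations of finitely many bounded Donsker classes are Donsker [van der Vaart and Wellner (1996), Theorem 2.10.6]. Asymptotic equicontinuity now shows that the middle term in the numerator of (6.11) is $o_P(n^{-1/2})$, uniformly in $h$.

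Finally, $q_n-1=-\sum_ip_id_i+O(\sum_id_i^2)$. By (6.8), the last term in the numerator is $-L_h\hat\delta+o_P(n^{-1/2})$, again uniformly. Together with Step 3, this proves part B and the uniform expansion in part C.

Since $\sum_jP\psi_{h_j}^2<\infty$, the central limit theorem in Hilbert space gives the Gaussian limit. An estimator that is asymptotically linear in the efficient influence function is regular and attains the convolution bound [Bickel, Klaassen, Ritov and Wellner (1993), Chapter 5]. This proves part C.

For part D, (4.2), (6.2) and (6.5) give, for every $q\ge2$,
$$E\,1_{\Omega_n}\big|\sqrt n\,L_{1_t-1_{t'}}\delta\big|^q\lesssim|t-t'|^{q\min(\zeta,1)/2}.$$
By Kolmogorov's criterion, $t\mapsto1_{\Omega_n}\sqrt n\,L_{1_t}\delta$ is tight in the space of continuous functions. Also $\sup_t\|L_{1_t}\|<\infty$, so (6.10) is uniformly negligible. The process $\sqrt n\,\mathbb F_n\{(1_t-G1_t)r\}$ is asymptotically tight as well. Thus (6.11) gives asymptotic tightness in the supremum norm, and part B identifies the finite-dimensional limits. □

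The remaining proofs compare a function with a periodic one. Given a basis $b_1,\dots,b_k$, let $\Lambda$ be the lattice it generates and $\Lambda^*$ the dual lattice. Let
$$Q=\Big\{\sum_it_ib_i:-\tfrac12\le t_i<\tfrac12\Big\}.$$
This cell lies in $\omega D$, where $\omega=\omega(b_1,\dots,b_k)$.

Write $v^\#$ for the $\Lambda$-periodic function that agrees with $v$ on $Q$, and $v_\xi$, $\xi\in\Lambda^*$, for its Fourier coefficients. Extend $f\in L_2(D)$ by zero, let $\hat f$ be its Fourier transform, and put
$$[f]^2=\sup_{x\neq0}\frac{\|f(\cdot+x)-f\|_2^2}{|x|}.$$
If $f$ is a fixed $C^1$ function times the indicator of a convex subset of $D$, then $[f]$ is bounded uniformly over the subset.

**LEMMA 6.2.** *If $\rho\ge2\omega$, then*

$$\|v-v^\#\|_{L_2(\rho D)}\lesssim\sum_{i=1}^k\|v(\cdot+b_i)-v\|_{L_2(\rho D)}.\tag{6.12}$$

*For $f\in L_2(D)$ and $N\ge1$,*

$$\sum_{\xi\in\Lambda^*}|\hat f(\xi)|^2\lesssim\|f\|_2^2,\qquad\sum_{\xi\in\Lambda^*,\,|\xi|>N}|\hat f(\xi)|^2\lesssim\frac{[f]^2}N.\tag{6.13}$$

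*The constants depend only on the basis and on $\rho$.*

PROOF. Put $b=\max_i|b_i|$ and $a=\min_{|e|=1}\max_i|e\cdot b_i|$. If $|y|\ge b^2/a$, one of the steps $y\mapsto y\pm b_i$ decreases $|y|^2$ by at least $b^2$. A bounded number of such steps leads from any point of $\rho D$ to a point with $|y|<b^2/a$.

Write this point as $\sum t_ib_i$. The convex hull of the $\pm b_i$ contains $aD$, so $\sum|t_i|\le b^2/a^2$. Move each $t_i$ into $[-\frac12,\frac12)$ by unit steps. No $|t_i|$ increases, so the path stays within distance $b^3/a^2\le\omega$ of the origin.

Every point of $\rho D$ is thus joined, inside $\rho D$, to its representative in $Q$ by one of finitely many sequences of steps. The triangle inequality gives (6.12).

The periodization $\sum_{z\in\Lambda}f(\cdot+z)$ has Fourier coefficients $\hat f(\xi)/|Q|$, and a bounded number of nonzero terms at each point. Parseval's identity gives the first bound in (6.13). It also gives, for $|x|\le1$,
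$$\sum_\xi|\hat f(\xi)|^2\,|e^{2\pi\mathrm i\,\xi\cdot x}-1|^2\lesssim[f]^2|x|.$$
Averaging over $|x|\le1/N$ gives the second bound. □

**PROOF OF THEOREM 5.1.** *Part A.* Enlarging $\mathcal A$ can only increase $\mathcal R$, so let $\mathcal A=\{0\}$. Write $\varphi=\varphi_1$. It is enough to find $v\in L_2(\mathbb R^k)$ that satisfies $v\circ\varphi=v$ on $D$ and is not almost everywhere constant there. Smooth approximations to such a $v$ have energy tending to zero. Hence $R(1_t)=\infty$ whenever $\int_D(1_t-\bar1_t)v\ne0$, which holds on a set of positive $\mu$-measure.

If $\varphi(D)=D$, then $\varphi$ is orthogonal, and we take $v(y)=|y|^2$ on $D$. Otherwise one of the sets $D\setminus\varphi(D)$ and $\varphi(D)\setminus D$ has positive measure. Call it $E$, and split it into Borel sets $E_0$ and $E_1$ of positive measure.

Consider the directed graph with edges $y\to\varphi(y)$, $y\in D$. Since $\varphi$ is injective, its components are paths or cycles. The points of $D\setminus\varphi(D)$ are initial vertices, and those of $\varphi(D)\setminus D$ are terminal vertices. Each component therefore meets $E$ at most once.

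Let $v$ be the indicator of the union of the components that meet $E_0$. This is a bounded Borel set, and $v\circ\varphi=v$ on $D$. In the first case, $v$ takes different values on $E_0$ and $E_1$. In the second, it takes different values on $\varphi^{-1}E_0$ and $\varphi^{-1}E_1$. In both cases these are subsets of $D$ of positive measure.

*Part B.* Put $b_j=\varepsilon A^jc$ for $j\ge0$, and use the lattice generated by $b_0,\dots,b_{k-1}$. Fix $\rho\in(0,1/4]$, depending only on $A$, such that $2\rho D\subset A^j(\frac12D)$ for $j\le k$. Put $\kappa=\|A\|^{-1/8}>1$.

Let $N_+$ be the number of lattice translates of $Q$ that meet $\rho D$, and let $N_-$ be the number contained in $A(\rho D)$. As $\varepsilon\to0$, $N_-/N_+\to|\det A|$. Choose $\varepsilon_0$ so that, for $\varepsilon<\varepsilon_0$,

$$\omega(b_0,\dots,b_{k-1})\le\rho,\qquad|\det A|\,N_+/N_-\le\kappa^2.\tag{6.14}$$

In particular, $|b_j|\le\rho$ for all $j$. From now on $\varepsilon$ is fixed, and constants may depend on it.

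Let $\vartheta=(v,\alpha)$ have energy at most one, so that

$$\|v(\cdot+b_0)-v+\alpha_1\|_{L_2(D)}\le1,\qquad\|v\circ A-v+\alpha_2\|_{L_2(D)}\le1.$$

Let $E\subset\frac12D$, $|x|\le\frac12$ and $a\in\mathbb R$. Changing variables and using the second inequality twice, we obtain

$$\|v(\cdot+Ax)-v+a\|_{L_2(AE)}\le|\det A|^{1/2}\big\{\|v(\cdot+x)-v+a\|_{L_2(E)}+2\big\}.\tag{6.15}$$

We first show that $v$ is close to a periodic function. Iterating (6.15) gives

$$\|v(\cdot+b_j)-v+\alpha_1\|_{L_2(2\rho D)}\lesssim1,\qquad0\le j\le k.\tag{6.16}$$

Let $\ell$ be the linear function with $\ell(b_j)=\alpha_1$ for $j<k$. By (6.12), $v+\ell$ is within $O(1)$ of a periodic function in $L_2(2\rho D)$. Every increment of a periodic function integrates to zero over $Q$. Integrating the increment in (6.16) for $j=k$ over $Q$ therefore gives $|\alpha_1-\ell(b_k)|\lesssim1$.

By the Cayley–Hamilton theorem, $\alpha_1-\ell(b_k)=\alpha_1\det(I-A)$, and this determinant is nonzero. Hence $|\alpha_1|\lesssim1$. Now (6.12) and (6.16) yield

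$$\|v-v^\#\|_{L_2(2\rho D)}\lesssim1.\tag{6.17}$$

Next we bound the increments of $v^\#$ at all scales. Let $\Gamma_j=\|v^\#(\cdot+b_j)-v^\#\|_{L_2(Q)}$. Apply (6.15) with $E=\rho D$, $x=b_j$ and $a=0$, and use (6.17) to replace $v$ by $v^\#$. Counting cells on each side gives
$$N_-^{1/2}\,\Gamma_{j+1}\le(|\det A|\,N_+)^{1/2}\,\Gamma_j+O(1),$$
uniformly in $j$. Since $\Gamma_0=0$, (6.14) implies $\Gamma_j\lesssim\kappa^j$. Thus $\sum_j\kappa^{-4j}\Gamma_j^2\lesssim1$. By Parseval's identity,

$$\sum_{\xi\in\Lambda^*}|v_\xi|^2\sum_{j\ge0}\|A\|^{j/2}\operatorname{dist}(\xi\cdot b_j,\mathbb Z)^2\lesssim1.\tag{6.18}$$

We claim that the inner sum is $\gtrsim|\xi|^{-1/2}$ for $\xi\ne0$. Put $x_j=(\xi\cdot b_j,\dots,\xi\cdot b_{j+k-1})$. Then $x_0$ is a nonzero integer vector, and $|x_j|_\infty\lesssim|\xi|\,\|A\|^j$. Moreover, $x_{j+1}$ is obtained from $x_j$ by applying the companion matrix of $A$, which is invertible.

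Let $j\ge1$ be the first index with $|x_j|_\infty\le\frac12$. Since $|x_{j-1}|_\infty>\frac12$, we have both $|x_j|_\infty\gtrsim1$ and $\|A\|^j\gtrsim1/|\xi|$. One of the terms with index $j,\dots,j+k-1$ in the inner sum is therefore $\gtrsim|\xi|^{-1/2}$. This proves the claim, and so

$$\sum_{\xi\ne0}|\xi|^{-1/2}|v_\xi|^2\lesssim1.\tag{6.19}$$

Finally, fix $J$ with $A^JD\subset\rho D$. Since $AD\subset D$, we have $\|v\circ A^J-v+J\alpha_2\|_{L_2(D)}\lesssim1$. Let $f\in L_2(D)$ have integral zero, and put $f_1=|\det A|^{-J}f\circ A^{-J}$. By (6.17),

$$\int fv=\int f_1v^\#+O(\|f\|_2)=\sum_{\xi\ne0}v_\xi\,\hat f_1(-\xi)+O(\|f\|_2).$$

Apply the Cauchy–Schwarz inequality with (6.19), and sum (6.13) over dyadic shells. For every $N\ge1$, this gives

$$R(f)\lesssim N^{1/2}\|f\|_2^2+N^{-1/2}[f]^2.$$

Taking $N=1$ shows that $\mathcal R<\infty$ and $R(T1_C)<\infty$. For $f=T(1_t-1_{t'})$, we have $\|f\|_2^2\lesssim|t-t'|$ and $[f]\lesssim1$. The choice $N=\max(1,|t-t'|^{-1})$ then gives (4.2) with $\zeta=1/2$. □

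**PROOF OF THEOREM 5.2.** Smooth functions used as values of $v$ are understood to be cut off outside a large ball. This does not affect their energy.

*Part A.* If the $c_i$ do not span $\mathbb R^k$, a nonzero linear function that vanishes on all of them has zero energy. Then (1.3) fails and $\mathcal R=\infty$. Otherwise, relabel so that $c_1,\dots,c_k$ form a basis, and use the lattice they generate.

If $\lambda(\xi)=0$ for some nonzero $\xi\in\Lambda^*$, then $\cos(2\pi\xi\cdot y)$ has zero energy, and again (1.3) fails. This settles the case $s\le k+1$.

A real trigonometric polynomial $v$ with frequencies in $\Lambda^*$ satisfies $\mathcal E(v,0)\lesssim\sum\lambda(\xi)|v_\xi|^2$, because finitely many cells cover $D$. Optimizing over its coefficients gives, for $f$ with integral zero,

$$R(f)\gtrsim\sum_{\xi\ne0}|\hat f(\xi)|^2/\lambda(\xi).$$

Integrating over $f=1_t-\bar1_t$, we get

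$$\mathcal R\gtrsim\sum_{\xi\ne0}m(\xi)^2/\lambda(\xi).\tag{6.20}$$

Let $e_\xi(y)=e^{2\pi\mathrm i\,\xi\cdot y}$. The number $m(\xi)$ is the $\|\cdot\|_\mu$ norm of the measure on $D$ with density $e_{-\xi}$ minus its average. Test this measure against $e_\xi$, whose squared norm in the complexification of $\mathcal M$ is $\prod_l(1+8\pi^2\xi_l^2)$. The modulus of the average of $e_\xi$ over $D$ is bounded away from one for nonzero $\xi\in\Lambda^*$. Hence

$$m(\xi)\gtrsim\prod_{l=1}^k(1+|\xi_l|)^{-1}.\tag{6.21}$$

Now let $s=k+2$. The points $(\xi,\ \xi\cdot c_{k+1}-z)$, with $\xi\in\Lambda^*$ and $z\in\mathbb Z$, form a lattice in $\mathbb R^{k+1}$ of covolume $1/|Q|$. By Minkowski's convex body theorem, for every large $N$ there is a nonzero $\xi\in\Lambda^*$ with

$$|\xi_1|\le N,\qquad|\xi_2|,\dots,|\xi_k|\le1,\qquad\lambda(\xi)\le(|Q|N)^{-2}.$$

For such $\xi$, (6.21) gives $m(\xi)^2/\lambda(\xi)\gtrsim1$. If the same $\xi$ occurs for arbitrarily large $N$, then $\lambda(\xi)=0$. If not, infinitely many terms of (6.20) are bounded below. In both cases $\mathcal R=\infty$.

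*Part B.* Let $\vartheta=(v,\alpha)$. Since $\alpha_1=\dots=\alpha_k=0$, (6.12) gives $\|v-v^\#\|_{L_2(D)}^2\lesssim\mathcal E(\vartheta)$.

Both $Q$ and $Q+c_i$ lie in $D$. Therefore
$$\|v^\#(\cdot+c_i)-v^\#+\alpha_i\|_{L_2(Q)}^2\lesssim\mathcal E(\vartheta).$$
The constant $\alpha_i$ affects only the zero frequency, so

$$\|v-v^\#\|_{L_2(D)}^2+\sum_{\xi\ne0}\lambda(\xi)|v_\xi|^2\lesssim\mathcal E(\vartheta).\tag{6.22}$$

Thus (1.3) holds if $\lambda(\xi)>0$ for all nonzero $\xi\in\Lambda^*$. The converse was noted in part A. By Kronecker's theorem, this positivity is equivalent to density of the subgroup generated by the $c_i$.

For $f$ with integral zero, write $\int fv=\int f(v-v^\#)+\sum_{\xi\ne0}v_\xi\hat f(-\xi)$. By (6.22),

$$R(f)\lesssim\|f\|_2^2+\sum_{\xi\ne0}|\hat f(\xi)|^2/\lambda(\xi).$$

Together with (6.20), this proves (5.1).

*Part C.* For each nonzero $\xi\in\Lambda^*$, the set $\{c:\xi\cdot c\in\mathbb Z\}$ has measure zero. This proves the assertion for $s=k+2$.

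For $s\ge k+3$, draw $c_{k+1},\dots,c_{s-1}$ independently and uniformly from $\frac12D$. Each $\xi\cdot c_i$ has a unimodal density with maximum $O(1/|\xi|)$. Its density modulo one is therefore bounded, uniformly over nonzero $\xi\in\Lambda^*$. Since at least two shifts are random, $P\{\lambda(\xi)\le x\}\lesssim x$. Using (6.21), we find

$$E\min\Big\{1,\frac{m(\xi)^2}{\lambda(\xi)}\Big\}\lesssim m(\xi)^2\log\{2+m(\xi)^{-2}\}\lesssim m(\xi)^2\log(2+|\xi|).$$

By (6.13), $\sum_{|\xi|>N}m(\xi)^2\lesssim1/N$, so these expectations are summable. Almost surely, the truncated series converges and every $\lambda(\xi)$ is positive. Only finitely many terms are then truncated, and each is finite. Hence the series in (5.1) converges almost surely.

*Part D.* Here $\xi=q/c_1$ with $q\in\mathbb Z$, and direct integration gives $m(\xi)^2\lesssim q^{-2}$. Put $x=c_2/c_1$ and $x'=c_3/c_1$. For algebraic $1,x,x'$ that are linearly independent over $\mathbb Q$, Schmidt (1970) proved that
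$$\operatorname{dist}(qx,\mathbb Z)\operatorname{dist}(qx',\mathbb Z)\gtrsim q^{-1-\epsilon},\qquad q\ge1,$$
for every $\epsilon>0$.

Take $\epsilon=1/3$. The points $(qx,qx')$, $0\le q\le N$, are then separated on the two-dimensional torus by a constant multiple of $N^{-2/3}$. Counting these points in dyadic annuli about the origin gives
$$\sum_{q=1}^N1/\lambda(q/c_1)\lesssim N^{4/3}\log(2N).$$
The block $N/2<|q|\le N$ thus contributes $O(N^{-2/3}\log(2N))$ to (5.1). These contributions are summable over dyadic $N$. □

## 7. Discussion and further problems

Under the smoothness conditions used here, efficient $\sqrt n$ estimation of $G$ needs neither an unbiased sample nor a parametric form for the bias. In the common bias model, identifiability and $\sqrt n$ estimability are different properties. For both families of settings in Section 5, the least numbers of samples for the two properties differ by exactly one.

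The two families behave differently under perturbation. Rational translation designs are dense and do not identify $G$, so the limit theory for translations cannot be uniform over an open set of designs. The three-sample designs of Theorem 5.1B involve no arithmetic condition.

**PROBLEM 7.1** (Rates at infinite resistance). Theorem 3.2 excludes the rate $\sqrt n$, but does not say how much is lost. We have not determined the minimax rate for $k+2$ translations.

**PROBLEM 7.2** (Less smoothness). The condition $\gamma>3k/2$ enters mainly through (6.7), which covers every design of finite resistance at once. We do not know whether this threshold is sharp, or how far (A2) can be weakened.

**PROBLEM 7.3** (Unknown settings and inference). In applications the settings may themselves be estimated. It would be useful to know when this preserves the rate, and to have a consistent estimator of the variance (3.1).
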